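# A short proof that mod-2 cuts yield the convex hull of bounded integer feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gentile, Ventura and Weismantel proved that, for an integral system of linear inequalities containing lower and upper bounds on all variables, finitely many rounds of mod-2 cuts produce the convex hull of the integer solutions. This note gives an elementary proof of about one page. The proof does not duplicate inequalities or simulate mod-$k$ cuts, and it uses neither Hilbert bases nor Chvátal's theorem. The idea is to work with sums of generated inequalities. Their best right-hand side is an integer-valued sublinear function of the left-hand side, and each of its values is attained at a feasible integer point.

*Key words:* Integer programming, mod-2 cuts, integer hull, sublinear functions.

## 1. Introduction

The integer hull of a rational polytope can be reached by adding finitely many of Gomory's rounding cuts [8], one after another. This is a theorem of Chvátal [4]. A rounding cut may combine the available inequalities with arbitrary nonnegative multipliers. Caprara and Fischetti [3] singled out the cuts whose multipliers are all $0$ or $\frac12$, also called mod-2 cuts. Gentile, Ventura and Weismantel [7] showed that these cuts suffice when the system includes bounds on the variables.

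To state their result, let $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $v\in\mathbb Z^n$, and let $S$ be the system

$$Ax\le b,\qquad -x\le 0,\qquad x\le v.$$

Write $\mathcal P(T)$ for the set of real solutions of a system $T$, and put $\mathcal P_I=\operatorname{conv}(\mathcal P(S)\cap\mathbb Z^n)$.

**Definition 1.1.** A *mod-2 cut* of an integral system $Cx\le d$ is an inequality

$$\tfrac12u^TCx\le\left\lfloor\tfrac12u^Td\right\rfloor,$$

where $u$ is a $0/1$ vector and $\frac12u^TC$ is integral. Set $S^{(0)}=S$, and obtain $S^{(t+1)}$ by appending to $S^{(t)}$ all of its mod-2 cuts.

Each $S^{(t)}$ is a finite integral system. Whether repeated rows are kept will not matter.

**Theorem** ([7]). *For every system $S$ of the above form, $\mathcal P(S^{(t)})=\mathcal P_I$ for some $t\in\mathbb Z_+$.*

The proof in [7], the only one known to us, has four stages. It generates extra copies of inequalities. It uses the copies to simulate every mod-$k$ cut through a descent argument. It then obtains the Chvátal–Gomory closure from a Hilbert basis, and finally invokes Chvátal's theorem. A related simulation is due to Buss and Clote [2], who showed that division by $2$ can replace general division in propositional cutting-plane proofs, where adding inequalities is a rule of inference. Both simulations reduce the question to the completeness of general rounding cuts.

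The proof below needs neither such a reduction nor that completeness theorem. We never ask that an inequality be a row of some $S^{(t)}$, only that it be a sum of rows. These sums can be halved and rounded, and this property leads directly to feasible integer points. The only outside fact used is that the convex hull of finitely many integer points is described by finitely many integral inequalities.

Our two lemmas adapt familiar ideas. The first uses the splitting of multipliers that shows rounding cuts need only multipliers below $1$ (see [10]). The second is a variant of Thurston's theorem [11] that a seminorm which is integral on $\mathbb Z^n$ is a maximum of integral linear forms. De la Salle [5] gave a short proof of that theorem by taking differences far along a ray. Its polyhedral counterpart is the integrality criterion of Hoffman [9] and of Edmonds and Giles [6]. We prove our variant by carrying out on $\mathbb Z^n$ the classical construction of a subgradient through repeated directional derivatives (see [1, Section 3.1]). The contribution of this note is to show that these two ideas give the whole theorem.

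Section 2 contains the lemmas. Section 3 proves the theorem and then discusses the role of the bounds.

## 2. Properties of derivable inequalities and sublinear functions

Call an inequality *derivable* if it is a nonnegative integer combination of the rows of some $S^{(t)}$. The systems $S^{(t)}$ increase with $t$. Hence a sum of derivable inequalities is derivable, and each derivable inequality is valid for $\mathcal P(S^{(t)})$ for all large $t$.

**Lemma 2.1.** *Let $a\in\mathbb Z^n$. If $2a^Tx\le\beta$ is derivable, then so is $a^Tx\le\lfloor\beta/2\rfloor$.*

**Proof.** Let $2a^T=y^TC$ and $\beta=y^Td$, where $Cx\le d$ is the system $S^{(t)}$ and $y\ge0$ is integral. Write $y=2w+u$ with $w\ge 0$ integral and $u$ a $0/1$ vector. Then $\frac12u^TC=a^T-w^TC$ is integral, so $u$ defines a mod-2 cut, which is a row of $S^{(t+1)}$. Adding $w^TCx\le w^Td$ to this cut gives $a^Tx\le\lfloor\beta/2\rfloor$. □

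Call a function $f:\mathbb Z^n\to\mathbb Z$ *sublinear* if

$$f(a+a')\le f(a)+f(a')\quad\text{and}\quad f(2a)=2f(a)\qquad\text{for all }a,a'\in\mathbb Z^n.$$

In particular, $f(0)=0$.

**Lemma 2.2.** *Let $f:\mathbb Z^n\to\mathbb Z$ be sublinear and let $c\in\mathbb Z^n$. There is $z\in\mathbb Z^n$ such that $c^Tz=f(c)$ and $a^Tz\le f(a)$ for all $a\in\mathbb Z^n$.*

**Proof.** We first show that for every sublinear $g$ and every $p\in\mathbb Z^n$ there is a sublinear $g'$ with

$$g'\le g\qquad\text{and}\qquad g'(-p)\le-g(p).\tag{1}$$

For $k\ge0$ put $g_k(a)=g(a+2^kp)-g(2^kp)$. Sublinearity of $g$ gives

$$g(a)\ge g_k(a)\ge g_{k+1}(a)\ge-g(-a).$$

So for each $a$ the integer sequence $g_k(a)$ is eventually constant. Let $g'(a)$ be its final value. Then (1) holds, because $g_0(-p)=-g(p)$. Writing $a+a'+2^{k+1}p=(a+2^kp)+(a'+2^kp)$, we also get

$$g_{k+1}(a+a')\le g_k(a)+g_k(a'),$$

with equality if $a=a'$. Taking $k$ large shows that $g'$ is sublinear.

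Now start from $f$ and apply this step successively with $p=c,e_1,\dots,e_n$, where the $e_i$ are the unit vectors. The functions only decrease, so by (1) the last one, $h$, satisfies

$$h\le f,\qquad h(-c)\le-f(c),\qquad h(-e_i)\le-h(e_i)\quad(i=1,\dots,n).$$

Define $z\in\mathbb Z^n$ by $z_i=h(e_i)$. The inequality $h(a)\le a^Tz$ holds for $a=\pm e_i$, and hence for all $a$ by subadditivity. Since $h(a)+h(-a)\ge h(0)=0$, it is always an equality. Thus $a^Tz=h(a)\le f(a)$ for all $a$, and $c^Tz=-h(-c)\ge f(c)$. □

## 3. Proof of the main theorem

**Theorem 3.1.** *Let $S$ be the system $Ax\le b$, $-x\le0$, $x\le v$, with $A$, $b$ and $v$ integral. Then $\mathcal P(S^{(t)})=\mathcal P_I$ for some $t\in\mathbb Z_+$.*

**Proof.** Mod-2 cuts remove no integer solution, so $\mathcal P_I\subseteq\mathcal P(S^{(t)})$ for all $t$. If some $\mathcal P(S^{(t)})$ is empty, we are done. Otherwise define, for $a\in\mathbb Z^n$,

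$$f(a)=\min\{\beta\in\mathbb Z:\ a^Tx\le\beta\text{ is derivable}\}.$$

This minimum exists. Indeed, sums of bound constraints give derivable inequalities with any prescribed integral left-hand side. Moreover, if $a^Tx\le\beta$ and $-a^Tx\le\beta'$ are derivable, then both hold on some nonempty $\mathcal P(S^{(t)})$, so $\beta\ge-\beta'$.

Adding derivable inequalities shows that $f(a+a')\le f(a)+f(a')$, and Lemma 2.1 gives $2f(a)\le f(2a)$. Hence $f$ is sublinear.

Describe $\mathcal P_I$ by finitely many integral inequalities, and let $c^Tx\le\gamma$ be one of them. Take the integer point $z$ given by Lemma 2.2. Every row $a^Tx\le\beta$ of $S$ is derivable, so $a^Tz\le f(a)\le\beta$. Therefore $z\in\mathcal P_I$, and

$$f(c)=c^Tz\le\gamma.$$

Since $c^Tx\le f(c)$ is derivable, $c^Tx\le\gamma$ is valid for $\mathcal P(S^{(t)})$ for all large $t$. There are only finitely many such inequalities, so $\mathcal P(S^{(t)})\subseteq\mathcal P_I$ for some $t$. □

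The bounds served only two purposes: they made the set of integer solutions finite, and they supplied a derivable inequality for every left-hand side. As a result, the rows $x\le v$, on which the copying argument of [7] depends, can be omitted whenever $\{x\ge0:Ax\le b\}$ is nonempty and bounded. In that case linear programming duality gives a rational $y\ge0$ with $y^TA\ge(1,\dots,1)$. Given $a\in\mathbb Z^n$, scale $y$ so that it is integral and $y^TA\ge a^T$. Adding suitable integer multiples of the rows $-x_i\le0$ to $y^TAx\le y^Tb$ yields a derivable inequality with left-hand side $a^Tx$. The rest of the proof is unchanged.

The report [7] ends by suggesting that the theorem might also hold for unbounded problems. With lower bounds alone and an unbounded polyhedron, it can fail.

**Example 3.1.** Start from the system $3x_1-3x_2\le1$, $-x_1\le0$, $-x_2\le0$. We claim that every row $a^Tx\le\beta$ of every $S^{(t)}$ has one of two types:

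1. $a_1+a_2<0$;
2. $a^T=(3j,-3j)$ and $\beta\ge j$, for some $j\in\mathbb Z$.

This is true of the initial rows. A cut that uses a row of type 1 has type 1. A sum of rows of type 2 has type 2. If its coefficients are even, then $j$ is even and $\lfloor\beta/2\rfloor\ge j/2$, so the resulting cut also has type 2. The claim follows by induction.

For fixed $t$ and large $N$, the point $(N+\frac13,N)$ therefore satisfies all of the finitely many rows of $S^{(t)}$. It violates $x_1\le x_2$, which every integer solution satisfies. So $\mathcal P(S^{(t)})\ne\mathcal P_I$ for every $t$. □

## References

[1] J. M. Borwein and A. S. Lewis. *Convex Analysis and Nonlinear Optimization: Theory and Examples.* Springer, 2000.

[2] S. R. Buss and P. Clote. Cutting planes, connectivity, and threshold logic. *Archive for Mathematical Logic*, 35, 1996.

[3] A. Caprara and M. Fischetti. $\{0,\frac12\}$-Chvátal–Gomory cuts. *Mathematical Programming*, 74:221–235, 1996.

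[4] V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics*, 4:305–337, 1973.

[5] M. de la Salle. On norms taking integer values on the integer lattice. arXiv:1604.01578, 2016.

[6] J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1:185–204, 1977.

[7] C. Gentile, P. Ventura, and R. Weismantel. Mod-2 cuts generation yields the convex hull of bounded integer feasible sets. Report R. 612, IASI-CNR, Rome, 2004. Journal version in *SIAM Journal on Discrete Mathematics*, 20, 2006. All comparisons in this note refer to the report.

[8] R. E. Gomory. Outline of an algorithm for integer solutions to linear programs. *Bulletin of the American Mathematical Society*, 64:275–278, 1958.

[9] A. J. Hoffman. A generalization of max flow-min cut. *Mathematical Programming*, 6:352–359, 1974.

[10] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

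[11] W. P. Thurston. A norm for the homology of 3-manifolds. *Memoirs of the American Mathematical Society*, 59(339):99–130, 1986.
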